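# On-line load balancing of temporary tasks: The price of not knowing the topology

Claude

*Autonomous unpublished manuscript*

## Abstract

In on-line load balancing of temporary tasks with restricted assignment, a bipartite graph $G$ specifies which of $n$ processors can serve each type of task. The best competitive ratio $c(G)$ ranges from a constant to $\Theta(\sqrt n)$, and optimal algorithms have been designed for one family of graphs at a time. We give a single deterministic polynomial-time algorithm that does not know $G$ and is $c(G)\cdot 2^{O(\sqrt{\log n\log\log T})}$-competitive on every graph, provided that at most $T$ tasks arrive during the life of any task. The loss is $n^{o(1)}$ whenever $T=2^{n^{o(1)}}$. For $\log^{10}n\le\log T\le n$, we prove that this loss is optimal, up to the constant in the exponent, among all algorithms that do not know $G$, even randomized ones. The analysis rests on a game played on the subgraphs of $G$. Its values determine, up to a factor $n^{o(1)}$, the best ratio achievable on instances of subexponential length. For example, if the task types are the edges of any $\Delta$-regular graph, that ratio is $\sqrt\Delta$ up to a factor $n^{o(1)}$.

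*Keywords:* Competitive analysis; Load balancing; On-line algorithm; Temporary tasks

## 1. Introduction

An on-line load balancing algorithm distributes a stream of tasks among $n$ processors so as to keep the maximum load small. We consider *temporary tasks* with *restricted assignment* and *no preemption*:

- A task reveals, on arrival, its weight and the set of processors that can serve it.
- It must be placed at once on one of these processors, and it is never moved.
- It leaves at a time that is not announced in advance.

The sets that may occur are described by a bipartite graph $G$ between task types and processors, called the *topology*. The best competitive ratio $c(G)$ depends strongly on it.

**Identical machines.** If every task can use every processor, the greedy algorithm is 2-competitive [12].

**Hierarchical servers.** A linear hierarchy admits a constant ratio, while a tree hierarchy may force ratio $\Omega(\sqrt n)$ [6].

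**General case.** If all sets may occur, the best ratio is $\Theta(\sqrt n)$ [3,4], already on instances of polynomial length [14].

Crescenzi, Gambosi, Nicosia, Penna and Unger [9] proposed a method that applies to any topology. They run the greedy algorithm on a fixed subgraph of $G$, and bound its ratio by comparing the number of processors used by the algorithm with the number available to the adversary. The bound has the optimal order for linear hierarchies and for the worst tree hierarchies, but finding the best subgraph is NP-hard. They ask when their method is optimal, and how the ratio of local algorithms depends on what is known about $G$.

Two more basic questions lie behind these. Which combinatorial property of $G$ determines its competitive ratio? Must an algorithm be tailored to $G$ in order to attain that ratio? We answer both up to a subpolynomial factor, for instances of subexponential length and without requiring locality.

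Call an algorithm *blind* if it knows nothing about $G$ in advance except the set of processors. Say that an instance has *span* at most $T$ if at most $T$ tasks arrive during the life of any task. This includes all instances with at most $T$ tasks. Put
$$F=F(n,T)=2^{\sqrt{\log n\,\log\log T}}.$$
Our results are the following.

- One deterministic polynomial-time blind algorithm is $F^{O(1)}c(G)$-competitive on every graph $G$, for weighted instances of span at most $T$ (Theorem 9). The benchmark $c(G)$ refers to algorithms that know $G$, are randomized, have unlimited computing power, and handle only unit weights. For $T=2^{n^{o(1)}}$, all these advantages together are thus worth a factor $n^{o(1)}$.
- If $\log^{10}n\le\log T\le n$, every blind algorithm loses a factor $F^{\Omega(1)}$ on some graph (Theorem 13). In this range, the price of not knowing the topology is therefore $2^{\Theta(\sqrt{\log n\log\log T})}$.
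- The best ratio on instances of subexponential length is determined, up to a factor $n^{o(1)}$, by a *pruning game* on $G$ (Corollary 10). The game uses the ratio between adversary processors and used processors from [9], but the subgraph is chosen interactively.
- If each type has two processors, the value of the game is governed by one kind of unbalanced bipartite subgraph (Lemma 11). For the edges of a $\Delta$-regular graph, the best ratio on instances of subexponential length is $\sqrt\Delta$ up to a factor $n^{o(1)}$. The bound of [9] is $\Omega(\Delta)$ here for every choice of subgraphs.

**Table 1.** Competitive ratios for instances of span at most $T$.

| Topology | Previous upper bound | Blind algorithm | Lower bound |
|---|---|---|---|
| Any $G$ | $O(\sqrt n)$ [4] | $F^{O(1)}c(G)$ | $F^{\Omega(1)}c(G)$ (\*) |
| Edges of a $\Delta$-regular graph | $O(\min\{\Delta,\sqrt n\})$ [4,9] | $F^{O(1)}\sqrt\Delta$ | $\Omega(\sqrt\Delta)$ (\*\*) |

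(\*) For blind algorithms, on some $G$, when $\log^{10}n\le\log T\le n$. (\*\*) For all algorithms, on every such graph, when $T\ge(n+1)^2$.

To our knowledge, no earlier algorithm for this problem was shown to be within a subpolynomial factor of the best on every topology. In distributed computing, guarantees of this kind go by the name of universal optimality [13]. In load balancing, the closest recent work is by Bansal, Prabhu, Singla and Sundaram [5]. They obtain ratio $O(\log\log n)$ for permanent tasks drawn independently from the edges of a known graph. Unbalanced bipartite subgraphs are central there too, as obstructions for the off-line optimum.

Several of our tools have earlier sources. Keeping the tasks that land on chosen processors and deleting the others is the basic adversary move of [3,6]. Our division of time follows the logarithmic method of Bentley and Saxe [8], and our assignment rule combines rent-or-buy charging with the norm potentials of on-line packing and covering [1,2]. The algorithm of Section 4.3 distinguishes rich processors as in [4]. It reserves capacity for endangered requests in the manner of on-line matching and routing in expanders [7,10,11].

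*Paper road map.* Section 1.1 fixes notation. Section 2 presents the game, the algorithm and their analysis. Section 3 treats types with two processors. Section 4 proves the lower bound for blind algorithms, and Section 5 lists open problems.

### 1.1. Preliminaries and notation

A topology is a bipartite graph $G(X\cup P,E)$ with a nonempty set $X$ of types and a set $P$ of $n\ge2$ processors. Each type $x$ has a nonempty neighborhood $\Gamma(x)$. An *instance* $\sigma$ on $G$ is a finite sequence of arrivals and departures of tasks. Each task has a type $x$ and a positive integer weight, and must be assigned to a processor in $\Gamma(x)$. The instance is *unweighted* if all weights are 1.

The load of a processor is the total weight of the alive tasks assigned to it. We write $l_{\mathcal A}(\sigma)$ for the maximum load, over processors and time, produced by an algorithm $\mathcal A$, and $\mathsf{opt}(\sigma)$ for its off-line minimum. Every weight is at most $\mathsf{opt}(\sigma)$. Moreover, for any $S\subseteq P$ and at any time,
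$$\text{the alive tasks with }\Gamma(x)\subseteq S\text{ have total weight at most }|S|\,\mathsf{opt}(\sigma).\tag{1}$$

Let $c(G)$ be the infimum of the numbers $r$ for which some randomized on-line algorithm, designed for $G$, satisfies $\mathbf E\,l_{\mathcal A}(\sigma)\le r\,\mathsf{opt}(\sigma)+b$ for a constant $b\geq 0$ and all unweighted instances on $G$. Instances do not depend on the random choices of the algorithm. A bound with $b=0$ is *strict*. A blind algorithm knows $P$, learns the weight and the set $\Gamma(x)$ of a task when it arrives, and is told of departures when they occur.

Logarithms are in base 2, and $T\ge4$. We write $[k]=\{1,\dots,k\}$ and $\binom h{\le k}=\sum_{i=0}^k\binom hi$.

## 2. Pruned subgraphs and guarded processors

The approach has two ingredients.

1. A competitive algorithm can be made to protect a few given sets of processors simultaneously. The tasks it places on each set then come from types whose joint neighborhood is small. The pruning game expresses this property.
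2. Such protection can be obtained on-line without knowing $G$. Protecting a few suitable sets at a time is enough to bound every load.

### 2.1. The pruning game

**Definition 1** *(Adversary processors).* A set $U\subseteq E$ is *feasible* if it contains an edge at every type. For $L\subseteq P$, let
$$A_U(L)=\bigcup\{\Gamma(x)\mid (x,p)\in U\text{ for some }p\in L\}.$$

The measure in [9] is $|A_U(L)|/|L|$, where $U$ is fixed and $L$ ranges over the neighborhoods of the types in $U$. We let $L$ be arbitrary and let $U$ respond to it.

**Definition 2** *(Pruning game).* The game has $m$ rounds and starts with $U_0=E$. In round $i$, Chooser names a nonempty set $L_i\subseteq P$, and Pruner answers with a feasible set $U_i\subseteq U_{i-1}$. The cost of the play is
$$\max_{i\le m}\frac{|A_{U_i}(L_i)|}{|L_i|}.$$
We denote by $\rho_m(G)$ the least cost that Pruner can guarantee.

Clearly $\rho_m$ is nondecreasing in $m$. Also $\rho_m\ge1$, since Chooser may name a set $\Gamma(x)$.

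**Theorem 3.** *Let $m,\Lambda\ge1$ be integers. Suppose that a randomized on-line algorithm satisfies $\mathbf E\,l_{\mathcal A}(\sigma)\le r\,\mathsf{opt}(\sigma)+b$ on all unweighted instances on $G$ with at most $(n\Lambda+1)^m$ tasks, where $r,b\ge0$. Then*
$$\rho_m(G)\le m^2r+mb/\Lambda .$$
*In particular, $\rho_m(G)\le m^2c(G)$.*

**Proof.** Put $k=m^2r+mb/\Lambda$, and suppose that Chooser has a strategy forcing a cost greater than $k$. We build an instance one arrival at a time.

Each task, of type $x$, receives a *color* in $[m]$ and a *slot* in $\Gamma(x)$. At most $\Lambda$ alive tasks will share both color and slot. Assigning tasks to their slots shows that $\mathsf{opt}\le m\Lambda$. Let $S_i$ be the set of processors that are the slot of exactly $\Lambda$ alive tasks of color $i$.

The current sets $S_i$ define a play. Chooser follows the strategy, and the answer to $L_i$ is
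$$U_i=U_{i-1}\setminus\{(x,p)\mid p\in L_i,\ \Gamma(x)\not\subseteq S_i\}.$$
The play stops at the first infeasible $U_i$, or after round $m$. Let $h$ be its last round. Note that $A_{U_i}(L_i)\subseteq S_i$, and that $L_i$ depends only on $S_1,\dots,S_{i-1}$.

We maintain the following invariant: every alive task has a color $i\le h$ and is on $L_i$ with probability at least $1/m$. The expected total load of $L_i$ is then at least $\Lambda|S_i|/m$. It is also at most $|L_i|(rm\Lambda+b)$. Hence $|S_i|\le k|L_i|$ for all $i\le h$. Since Chooser forces a cost greater than $k$, the set $U_h$ is infeasible.

Let $x$ be a type with no edge in $U_h$. Then $\Gamma(x)$ is covered by those $L_i$, $i\le h$, for which $\Gamma(x)\not\subseteq S_i$. Issue a task of type $x$. For one of these indices $i$, the task is assigned to $L_i$ with probability at least $1/m$. Give it color $i$ and a slot in $\Gamma(x)\setminus S_i$, and delete all tasks of color greater than $i$. The sets $L_1,\dots,L_i$ do not change, so the invariant is preserved. The step uses only probabilities, so the instance does not depend on the outcomes of the algorithm's random choices.

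Each step increases lexicographically the vector counting the alive tasks of each color. This vector lies in $\{0,\dots,n\Lambda\}^m$, so $(n\Lambda+1)^m$ steps are impossible. Yet we have shown that a further step can be made as long as fewer tasks have been issued. This contradiction proves the first claim. The second follows by letting $\Lambda\to\infty$. □

### 2.2. The guard algorithm

Fix integers $\tau\ge1$ and $\beta\ge2$. For now, assume that there are at most $2^\tau$ tasks, numbered from 0 in order of arrival. A *dyadic interval* is a set of the form $\{a2^h,\dots,(a+1)2^h-1\}$.

**Definition 4** *(Guards).* A guard $g$ has a nonempty set $L_g\subseteq P$ and a dyadic interval $I_g$. It is *active* for the tasks whose number is in $I_g$. For $p\in L_g$, let $l_g(p)$ be the current total weight of the alive tasks on $p$ whose number is in $I_g$.

The root guard has set $P$ and interval $\{0,\dots,2^\tau-1\}$. Just before the first task of a dyadic interval $I$ is assigned, every guard $g$ with $I\subsetneq I_g$ and $|L_g|\ge\beta$ gets a child with interval $I$. The set of this child consists of the $\lfloor|L_g|/\beta\rfloor$ processors of $L_g$ with largest $l_g$. Intervals that begin together are treated from longest to shortest.

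Guards have depth at most $D=\lfloor\log_\beta n\rfloor$. A task number lies in $\tau$ dyadic intervals properly contained in that of the root. An active guard is determined by which of them occur on its path from the root. Hence the number of guards active for any task is at most
$$m=\binom{\tau}{\le D}\le\min\{2^\tau,(\tau+1)^D\},\tag{2}$$
and there are at most $4^\tau$ guards in all.

**Definition 5** *(Guard algorithm).* Each guard $g$ keeps a set $S_g\subseteq P$, initially empty, and a *credit* $z_g(q)$ for each $q\in P$, initially zero. Its *price* is
$$\pi_g=\frac{(|S_g|+1)^{2\tau-1}}{|L_g|^{2\tau}}.$$
When a task of type $x$ arrives, call $p\in\Gamma(x)$ *usable* if $\Gamma(x)\subseteq S_g$ for every active guard $g$ with $p\in L_g$. While no processor is usable, do the following.

1. For every active guard $g$ with $\Gamma(x)\not\subseteq S_g$, choose any $q_g\in\Gamma(x)\setminus S_g$.
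2. Raise all the credits $z_g(q_g)$ at the same rate until $z_g(q_g)=\pi_g$ for some $g$.
3. For one such $g$, add $q_g$ to $S_g$.

Then assign the task to any usable processor.

The loop ends after at most $mn$ iterations. Prices never decrease, and no credit exceeds the current price of its guard. The algorithm needs no estimate of $\mathsf{opt}$ or of $\rho_m(G)$.

### 2.3. Analysis of the guard algorithm

Fix a run of the algorithm on an instance on $G$, and write $\rho=\rho_m(G)$ with $m$ as in (2). The game provides small sets that would have been sufficient for this run.

**Lemma 6.** *There are sets $S^*_g$ with $|S^*_g|\le\rho|L_g|$ such that every task, of type $x$, has a processor $p\in\Gamma(x)$ with the following property: $\Gamma(x)\subseteq S_g^*$ for every active guard $g$ with $p\in L_g$.*

**Proof.** Order all the guards of the run by nonincreasing length of their intervals, breaking ties in a fixed way. Two dyadic intervals are nested or disjoint. Hence the list of active guards up to and including $g$ is the same for all tasks in $I_g$.

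Let Chooser name the sets of this list, in order, against a fixed optimal strategy of Pruner. Let $U_g$ be the last answer, and put $S_g^*=A_{U_g}(L_g)$. Then $|S^*_g|\le\rho|L_g|$.

For a given task, the sets $U_g$ of the active guards form a decreasing chain of feasible sets. Some edge $(x,p)$ thus belongs to all of them, and $p$ has the required property. □

**Lemma 7.** *At all times, $|S_g|\le K|L_g|$ for every guard $g$, where $K=8\tau m\rho$.*

**Proof.** Consider an iteration of the loop, and let $p$ be given by Lemma 6. Since $p$ is not usable, some active guard $g$ has $p\in L_g$ and $\Gamma(x)\not\subseteq S_g$. For this guard, $q_g\in\Gamma(x)\subseteq S^*_g$. So at most $m$ credits are raised, and at least one of them is a credit $z_g(q)$ with $q\in S^*_g$.

Put $k=2\tau$, and let $u_g=(|S_g|+1)/|L_g|$ at the end of the run. The final price of $g$ is $u_g^{k-1}/|L_g|$. Therefore
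$$\sum_{g}\sum_{q\in P}z_g(q)\le m\sum_g\sum_{q\in S^*_g}z_g(q)\le m\rho\sum_g u_g^{k-1}.$$
On the other hand, the $s$th element added to $S_g$ has credit $s^{k-1}/|L_g|^k$. Since $\sum_{s=1}^{a}s^{k-1}\ge a^k/k$,
$$\sum_{q\in P}z_g(q)\ge\sum_{s=1}^{|S_g|+1}\frac{s^{k-1}}{|L_g|^k}-\pi_g\ge\frac{u_g^k}{k}-u_g^{k-1}.$$
There are at most $2^k$ guards. The two bounds and Hölder's inequality give
$$\sum_g u_g^k\le2km\rho\sum_g u_g^{k-1}\le4km\rho\Big(\sum_g u_g^k\Big)^{1-1/k}.$$
Thus every $u_g$ is at most $4km\rho=K$. □

**Theorem 8.** *On every topology $G$, the guard algorithm is strictly $9\beta\tau m^2\rho_m(G)$-competitive for weighted instances with at most $2^\tau$ tasks.*

**Proof.** Every task counted by $l_g$ has $\Gamma(x)\subseteq S_g$. By (1) and Lemma 7,
$$\sum_{p\in L_g}l_g(p)\le K|L_g|\,\mathsf{opt}$$
at all times. Put $\lambda=\beta K\,\mathsf{opt}$. Fewer than $|L_g|/\beta$ processors have $l_g(p)>\lambda$. So, if $l_g(p)>\lambda$ when a dyadic interval $I\subsetneq I_g$ begins, then $g$ gets a child with interval $I$, and its set contains $p$.

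We prove by induction on $h$ that a guard $g$ of depth $i$ with $|I_g|=2^h$ satisfies, at all times and for all $p\in L_g$,
$$l_g(p)\le(\lambda+\mathsf{opt})\binom h{\le D-i}.\tag{3}$$
Fix a time at which $l_g(p)>\lambda$, and list the tasks counted by $l_g(p)$ in order of arrival. Take the shortest prefix of weight greater than $\lambda$. Its weight is at most $\lambda+\mathsf{opt}$.

The part of $I_g$ after the last task of this prefix is a disjoint union of dyadic intervals of distinct lengths $2^{h'}$, with $h'<h$. Consider one that has already begun. The whole prefix was alive when it began, so it is the interval of a child of $g$ containing $p$. By induction,
$$l_g(p)\le(\lambda+\mathsf{opt})\Big(1+\sum_{h'=0}^{h-1}\binom{h'}{\le D-i-1}\Big)=(\lambda+\mathsf{opt})\binom h{\le D-i},$$
where empty sums are zero. This proves (3). For the root it bounds every load by $(\beta K+1)m\,\mathsf{opt}\le9\beta\tau m^2\rho\,\mathsf{opt}$. □

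### 2.4. Instances of unknown length

We can now prove the main result.

**Theorem 9.** *There is a deterministic blind algorithm $\mathcal A$ such that, for every topology $G$, every $T\geq 4$, and every weighted instance $\sigma$ on $G$ of span at most $T$,*
$$l_{\mathcal A}(\sigma)\le F^{O(1)}\rho_{\lceil F^2\rceil}(G)\,\mathsf{opt}(\sigma)\le F^{O(1)}c(G)\,\mathsf{opt}(\sigma).$$
*The algorithm does not know $T$. It performs a number of arithmetic operations polynomial in $n$ and $\log T$ per arrival or departure.*

**Proof.** Divide the arrivals into consecutive blocks. A block with parameter $\tau$ has $2^\tau$ tasks and is served by a separate run of the guard algorithm, with
$$\beta=\big\lceil2^{\sqrt{\log n\log(\tau+1)}}\big\rceil .$$
Start with $\tau=1$. At the end of a block, increase $\tau$ by one if a task from an earlier block with the same parameter is still alive.

Such a task has survived $2^\tau$ arrivals, so we always have $\tau\le\log T+1$. For each value of $\tau$, at most two blocks contain alive tasks at any time. The optimum of each block is at most $\mathsf{opt}(\sigma)$.

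Our choice of $\beta$ gives $D\le\sqrt{\log n/\log(\tau+1)}$. By (2) and $\tau+1\le\log^2T$, we get $m\le\beta\le\lceil F^2\rceil$. Theorem 8 now bounds the ratio by
$$18(\log T+1)^2\lceil F^2\rceil^3\rho_{\lceil F^2\rceil}(G).$$
If $\log T\le n$, then $\log T\le F$, and the first inequality follows. Otherwise $n\le F$, and by (1) every algorithm is strictly $n$-competitive. The second inequality follows from Theorem 3.

Only active guards need to be stored, and there are at most $m\le\max\{n,\tau+1\}$ of them. This gives the running time. □

**Corollary 10.** *Let $G_n$ be a topology with $n$ processors, for each $n$, and let $r_n\ge1$. The following are equivalent.*

1. *For every $T=2^{n^{o(1)}}$, some randomized algorithm designed for $G_n$ is strictly $r_nn^{o(1)}$-competitive on unweighted instances with at most $T$ tasks.*
2. *For every $m=n^{o(1)}$, we have $\rho_m(G_n)\le r_nn^{o(1)}$.*
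3. *For every $T=2^{n^{o(1)}}$, the algorithm of Theorem 9 is strictly $r_nn^{o(1)}$-competitive on weighted instances on $G_n$ of span at most $T$.*

**Proof.** Theorem 3, with $\Lambda=1$ and $T=(n+1)^m$, shows that 1 implies 2. Theorem 9 shows that 2 implies 3, since $F=n^{o(1)}$. Clearly 3 implies 1. □

## 3. Application to two-choice topologies

Let $H$ be a simple graph on $P$ with at least one edge. In the topology $G_H$, the types are the edges of $H$, and each can be served by either endpoint.

Let $\kappa=\kappa(H)$ be the largest integer for which there are disjoint nonempty sets $L,R\subseteq P$ such that $|R|\ge\kappa|L|$ and every vertex of $R$ has at least $\kappa$ neighbors in $L$.

**Lemma 11.** *For every $m\ge2$, we have $\kappa\le\rho_m(G_H)\le m\kappa+2$.*

**Proof.** Take $L$ and $R$ as in the definition, and let Chooser name $L$. If $R\subseteq A_{U_1}(L)$, the cost is at least $\kappa$. Otherwise, take $v\in R\setminus A_{U_1}(L)$. All edges between $v$ and $L$ have lost their endpoint in $L$ and must keep $v$. Naming $\{v\}$ then forces a cost of at least $\kappa$.

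For the upper bound, say that an edge is *fixed to* $v$ once it has lost its other endpoint. When Chooser names $L$, let $R$ be the set of vertices outside $L$ with more than $\kappa$ neighbors in $L$. By maximality, $|R|<(\kappa+1)|L|$. Pruner fixes to $v$ each edge $uv$ that is not yet fixed and has $u\in L$ and $v\notin L\cup R$.

Each vertex receives at most $\kappa$ fixed edges per round. An edge that can still use $u\in L$ either has its other endpoint in $L\cup R$ or was fixed to $u$ in an earlier round. The cost is thus at most $1+(\kappa+1)+(m-1)\kappa$. □

**Corollary 12.** *For every $H$, we have $c(G_H)\ge\kappa/4$, and no randomized algorithm has strict ratio below $\kappa/4$ on instances with at most $(n+1)^2$ tasks. The algorithm of Theorem 9 is strictly $F^{O(1)}\kappa$-competitive on instances of span at most $T$. If $H$ has maximum degree $\Delta$, then $\kappa\le\sqrt\Delta$. If it is $\Delta$-regular, then $\kappa=\Theta(\sqrt\Delta)$.*

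**Proof.** The bounds on the ratios follow from Lemma 11, Theorem 3 with $m=2$, and Theorem 9. Counting the edges between $L$ and $R$ gives $\kappa^2\le\Delta$.

Let $H$ be $\Delta$-regular. Put each vertex in $L$ independently with probability $1/\sqrt\Delta$. Let $R$ consist of the other vertices that have at least $\sqrt\Delta/2$ neighbors in $L$. For large $\Delta$, Chebyshev's inequality gives $\mathbf E|R|>n/2=(\sqrt\Delta/2)\,\mathbf E|L|$. Some outcome therefore has $|R|>(\sqrt\Delta/2)|L|$, and both its sets are nonempty. Hence $\kappa\ge\lfloor\sqrt\Delta/2\rfloor$. □

For comparison, the most general bound of [9] partitions the types into classes $X_i$, chooses a subgraph for each class, and adds their measures. In class $X_i$, some processor is used by at least $|X_i|/n$ types, so the measure is at least $|X_i|/(2n)$. On a $\Delta$-regular graph the sum is at least $\Delta/4$.

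## 4. A lower bound for blind algorithms

We now show that the factor $F^{O(1)}$ in Theorem 9 is necessary.

**Theorem 13.** *There is a constant $\delta>0$ with the following property. Let $n$ be sufficiently large, let $\log^{10}n\le\log T\le n$, and let $\mathcal A$ be a randomized blind algorithm. Then there are a topology $G$ with $n$ processors, a number $r$, and a nonempty unweighted instance $\sigma$ on $G$ with at most $T$ tasks such that:*

1. *some deterministic algorithm is strictly $r$-competitive on all weighted instances on $G$, so that $c(G)\le r$;*
2. *$\mathbf E\,l_{\mathcal A}(\sigma)\ge F^{\delta}\,r\,\mathsf{opt}(\sigma)$.*

We construct a random instance in $D$ levels. Each level multiplies the load forced on a blind algorithm by $M$, but multiplies our bound for an algorithm that knows the graph by only $O(\log n)$. The parameters, for this section only, are
$$M=\big\lfloor\min\{\sqrt{\log T},\,n^{1/1400}\}\big\rfloor,\qquad D=\big\lfloor\sqrt{\log n/\log M}\big\rfloor-1,\qquad t=2\lceil\log n\rceil+4,$$
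$$d=M^2,\qquad n_j=dM^{j(D+1)},\qquad\theta_j=\frac{10^{-j}}{4D}\qquad(0\le j\le D).$$
For large $n$ we have $M\ge\log^5n-1$, $36\le D\le\log n$, $n_D\le M^{(D+1)^2}\le n$, and $\theta_jn_j\ge\theta_0d$ for all $j$.

### 4.1. The instance

A *gadget* of height $j$ has the set of *ports* $[n_j]$. It is a random sequence of arrivals and departures of unit tasks, together with a distinguished port called its *winner*. Each task is labeled by a $d$-tuple of ports, possibly with repetitions.

A gadget of height 0 has one task, with tuple $(1,\dots,d)$, and a uniformly random winner.

A gadget of height $j\ge1$ is generated by a call $\mathrm{Tour}(M)$, which returns its winner. The call $\mathrm{Tour}(0)$ returns a fresh uniformly random port. For $i\ge1$, $\mathrm{Tour}(i)$ proceeds as follows.

1. Call $\mathrm{Tour}(i-1)$ a total of $n_{j-1}$ times. Let $\phi(a)$ be the port returned by the $a$th call.
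2. Run an independent gadget of height $j-1$, applying $\phi$ to every coordinate of its tuples. Let $\omega$ be its winner.
3. Delete the tasks left alive by the calls of step 1, except those of the $\omega$th call. Return $\phi(\omega)$.

The gadgets run in step 2 are the *children* of the gadget being generated. For a child $v$, we denote its map by $\phi_v$ and its winner by $\omega_v$.

Let $\sigma$ be a gadget of height $D$, with its ports identified with $n_D$ of the processors. The topology $G$ has one type for each task of $\sigma$, adjacent to the processors in its tuple. A type *belongs* to every gadget that contains its task.

A gadget has fewer than $n^M$ children. The total number of gadgets, and hence of tasks, is thus at most
$$Q=n^{MD}\le2^{M\log^2n}\le T.$$

**Lemma 14.** *A gadget of height $j$ ends with $M^j$ alive tasks, and it never has more than $n_j$ alive tasks.*

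**Proof.** Both claims hold for $j=0$. For $j\geq 1$, induction shows that $\mathrm{Tour}(i)$ leaves $iM^{j-1}$ tasks alive. At any time at most $M$ calls with $i\ge1$ are open, and each has at most $n_{j-1}$ finished subcalls. At most one child lies outside these subcalls. The number of alive tasks is therefore at most
$$Mn_{j-1}(M-1)M^{j-1}+n_{j-1}\le n_{j-1}M^{j+1}\le n_j.\qquad\square$$

**Lemma 15.** *Let $Y$ be the load that $\mathcal A$ has on the winner of $\sigma$ at the end. Then $Y\le M^D$ and $\mathbf EY\ge M^D/d$.*

**Proof.** The first claim follows from Lemma 14. For the second, fix the random bits of $\mathcal A$. Make the random choices of the construction when they are needed, drawing the winner of a gadget of height 0 after its task has been assigned. Since $\mathcal A$ is blind, its decisions depend only on choices already made.

When a gadget starts, the map from its ports to the processors is already determined. Define the *score* of a gadget, or of a call, as the number of tasks it leaves alive on the processor corresponding to the port it returns. We claim that, conditionally on the past, a gadget of height $j$ has expected score at least $M^j/d$.

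For $j=0$, the winner corresponds to the chosen processor with probability at least $1/d$. For $j\ge1$, the score of $\mathrm{Tour}(i)$ is the score of its $\omega$th subcall plus the score of the child run in step 2. The index $\omega$ is independent of everything that precedes this child. By induction on $i$, the expected score of $\mathrm{Tour}(i)$, conditionally on the past, is at least $iM^{j-1}/d$. Taking $i=M$ proves the claim. □

### 4.2. A sparsity property

A tuple is *$Z$-heavy*, for a set $Z$ of ports, if more than $\theta_0d$ of its coordinates lie in $Z$.

A *link* of a gadget of height $j\ge1$ is a pair $(v,a)$, where $v$ is a child and $a$ is a port of $v$. It *ends* in the port $\phi_v(a)$. It is *$Z$-wanted* if $a$ occurs in a tuple $y$ of $v$ such that $\phi_v(y)$ is $Z$-heavy. A wanted link remains wanted when $Z$ grows. Let $W(Z)$ be the number of $Z$-wanted links that end in $Z$.

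**Lemma 16.** *With probability at least $1-1/(2d)$, every gadget of height $j\ge1$ in $\sigma$ satisfies*
$$W(Z)\le t|Z|/2\qquad\text{for all }Z\subseteq[n_j]\text{ with }|Z|\le\theta_jn_j.\tag{4}$$

**Proof.** Let $u(Z)$ be the number of ports of $Z$ that occur in some $Z$-heavy tuple of the gadget, and let $u_v$ be the same function for a child $v$. These functions are monotone, and for $j\ge1$,
$$u(Z)\le W(Z)=\sum_v u_v(\phi_v^{-1}(Z)).$$
Put $\zeta=4\cdot2^{-\theta_0d/2}$, and let $Q_j$ be the number of proper descendants of a gadget of height $j$. We claim that, for a gadget of height $j$ with winner $\omega$ and any fixed $Z$ with $|Z|\le\theta_jn_j$,
$$\mathbf E\big[2^{u(Z)}\mid\omega\big]\le e^{\zeta Q_j},\tag{5}$$
and that for $j\ge1$ the same holds with $W$ in place of $u$. For $j=0$, the only tuple is not $Z$-heavy, so $u(Z)=0$.

Let $j\ge1$. Fix all the children, each described in terms of its own ports, together with their winners. The calls form a tree. The port returned by a call is the one drawn at the leaf reached by always moving to the winning subcall. The root and the non-winning subcalls lead to distinct leaves. Hence $\omega$ and the values $\phi_v(a)$ with $a\ne\omega_v$ are independent and uniform, whatever the children are.

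Obtain $\tilde\phi_v$ from $\phi_v$ by redrawing its value at $\omega_v$. Then $\omega$, the maps $\tilde\phi_v$ and the children are mutually independent, and the maps are uniform. The variables
$$\xi_v=u_v\big(\tilde\phi_v^{-1}(Z)\cup\{\omega_v\}\big)$$
are therefore independent of each other and of $\omega$, and $W(Z)\le\sum_v\xi_v$.

Put $s=\theta_{j-1}n_{j-1}$ and $B=|\tilde\phi_v^{-1}(Z)|$. The variable $B$ is binomial with mean at most $s/10$, so $\mathbf E\,4^B\le e^{3s/10}\le2^{s/2}$. If $B+1\le s$, we condition on $\tilde\phi_v$ and $\omega_v$ and apply (5) to $v$. Otherwise, $2^{\xi_v}\le2^{B+1}\le4^{B+1}2^{-s}$. Thus
$$\mathbf E\,2^{\xi_v}\le e^{\zeta Q_{j-1}}+4\cdot2^{-s/2}\le e^{\zeta(Q_{j-1}+1)}.$$
Multiplying over the children proves the claim.

We have $\log(2\zeta Q^2)=3-M^2/(8D)+2MD\log n$. For large $n$, this gives $2\zeta Q^2\le1/(2d)$. For nonempty $Z$, Markov's inequality applied to $2^{W(Z)}-1$ yields
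$$\Pr[W(Z)>t|Z|/2]\le\frac{e^{\zeta Q}-1}{(4n)^{|Z|}-1}\le2\zeta Q\,(2n)^{-|Z|}.$$
There are at most $n^i$ sets of size $i$, and at most $Q$ gadgets. Since $W(\emptyset)=0$, the failure probability is at most $2\zeta Q^2$. □

### 4.3. An algorithm that knows the graph

Call an instance on $G$ *$\Lambda$-bounded* if all weights are at most $\Lambda$ and, for every gadget of height $j$, the alive tasks whose types belong to it always have total weight at most $\Lambda n_j$. By (1), every instance is $\Lambda$-bounded for $\Lambda\ge\mathsf{opt}$. By Lemma 14, $\sigma$ is 1-bounded. Put $\gamma_j=Dd(4t)^j$.

**Lemma 17.** *Suppose that (4) holds for all gadgets of positive height. Given $G$, its gadgets and $\Lambda$, a deterministic on-line algorithm keeps all loads at most $\gamma_D\Lambda$ on every $\Lambda$-bounded instance on $G$.*

**Proof.** For each gadget of height $j$, we construct an on-line rule for the tasks whose types belong to it. The rule *keeps* at least $(1-2j\theta_0)d$ coordinates of the tuple of each arriving task. Each kept coordinate adds the weight of the task to the load of its port, until the task leaves. All port loads will be at most $\gamma_j\Lambda$. This suffices: at height $D$ at least $d/2$ coordinates are kept, and we assign the task to the processor of any of them.

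At height 0, keep all coordinates. At height $j\ge1$, first apply the rule of the child to which the type belongs. Each link then carries load at most $\gamma_{j-1}\Lambda$. It remains to drop at most $2\theta_0d$ further coordinates of each task so as to bound the port loads.

*Closed ports.* Call a port *rich* if its load is at least $2d\Lambda/\theta_j$. The total port load is at most $d\Lambda n_j$, so the set $R$ of rich ports has size at most $\theta_jn_j/2$. After each arrival or departure, compute the set $Z$ of *closed* ports as follows. Start with $Z=R$. As long as some port outside $Z$ is the end of more than $t$ $Z$-wanted links, add it to $Z$.

If $R$ is empty, nothing is added. Otherwise, if $Z$ reached size $2|R|$, we would have $W(Z)>t|R|=t|Z|/2$, contrary to (4). So always $|Z|\le\theta_jn_j$.

*Lists.* Suppose that the set of closed ports changes from $Z'$ to $Z$. Put $Z^0=Z$, and let $Z^{s+1}$ consist of the ports of $Z^s$ that are the end of more than $t$ $Z^s$-wanted links. By (4), $|Z^{s+1}|\le|Z^s|/2$, so these sets are eventually empty. Each newly closed port $p\in Z\setminus Z'$ receives a list consisting of

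- (a) the $Z'$-wanted links that end in $p$;
- (b) the $Z^s$-wanted links that end in $p$, where $p\in Z^s\setminus Z^{s+1}$.

Each part has at most $t$ links. The list stays fixed for as long as $p$ stays closed. A coordinate of a tuple is *blocked* if its link ends in a closed port and is not on the list of that port. The rule drops the blocked coordinates of each arriving task.

*Few coordinates are blocked.* Fix a tuple. First consider the ports closed in a single change from $Z'$ to $Z$. Let $s$ be the least index for which the tuple is not $Z^s$-heavy. By (b), its coordinates at newly closed ports outside $Z^s$ are not blocked. So these ports block at most $\theta_0d$ coordinates.

Now divide the currently closed ports into batches $B_1,B_2,\dots$, in order of the time at which they last became closed. If the tuple is not heavy for their union, at most $\theta_0d$ coordinates are blocked. Otherwise, let $i$ be the least index for which it is $(B_1\cup\dots\cup B_i)$-heavy. The earlier batches contain at most $\theta_0d$ of its coordinates, and $B_i$ blocks at most $\theta_0d$. When any later batch was closed, the preceding set $Z'$ contained $B_1\cup\dots\cup B_i$. By (a), that batch blocks none of the coordinates. Hence at most $2\theta_0d$ are blocked.

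*Loads.* A port that is not closed is not rich. An arrival adds at most $d\Lambda$ to a port. While a port stays closed, it receives new load only through the at most $2t$ links on its list. Every port load is therefore at most
$$\Big(\frac{2d}{\theta_j}+d+2t\gamma_{j-1}\Big)\Lambda\le\Big(9Dd\cdot10^j+\frac{\gamma_j}2\Big)\Lambda\le\gamma_j\Lambda,$$
where we used $t\ge45$. □

**Proof of Theorem 13.** By Lemmas 15 and 16, the outcomes that violate (4) contribute at most $M^D/(2d)$ to $\mathbf EY$. Hence some outcome $(G,\sigma)$ satisfies (4) and has
$$\mathbf E\,l_{\mathcal A}(\sigma)\ge M^D/(2d),$$
where the expectation is now only over the bits of $\mathcal A$. Since $\sigma$ is 1-bounded, Lemma 17 gives $\mathsf{opt}(\sigma)\le\gamma_D$.

For an arbitrary instance on $G$, run the algorithm of Lemma 17 with $\Lambda=1$. Whenever a task would violate $\Lambda$-boundedness of the current run, double $\Lambda$, start a new run, and offer the task to it. We always have $\Lambda<2\,\mathsf{opt}$, so the loads of all runs add up to at most $4\gamma_D\,\mathsf{opt}$. This proves part 1 with $r=4\gamma_D$.

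For large $n$ we have $4t\le M^{1/4}$ and $D\le M$, so $\gamma_D\le M^{3+D/4}$. Since $D\ge36$,
$$\frac{\mathbf E\,l_{\mathcal A}(\sigma)}{r\,\mathsf{opt}(\sigma)}\ge\frac{M^{D}}{8d\gamma_D^2}\ge\frac{M^{D/2-8}}8\ge M^{D/4}=2^{\Omega(\sqrt{\log n\log M})}.$$
Finally, $\log T\le n$ implies $\log M=\Omega(\log\log T)$, which proves part 2. □

**Corollary 18.** *For large $n$, every randomized blind algorithm has, on some topology $G$, strict ratio at least $2^{\Omega((\log n)^{1/20})}c(G)$ on instances with at most $n$ tasks. For every fixed $0<\varepsilon\le1$, it has, on some $G$, strict ratio at least $n^{\Omega(\sqrt\varepsilon)}c(G)$ on instances with at most $2^{n^\varepsilon}$ tasks.*

**Proof.** For the first claim, apply Theorem 13 with $T=n$ to $\lfloor2^{(\log n)^{1/10}}\rfloor$ of the processors. For the second, apply it to all processors with $T=2^{n^\varepsilon}$. □

Thus a blind algorithm cannot achieve a polylogarithmic loss even on short instances. Nor can it achieve a subpolynomial loss without a subexponential bound on the span.

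## 5. Conclusions and open problems

On instances of subexponential length, the ratio between adversary processors and used processors governs the competitive ratio of every topology up to a factor $n^{o(1)}$, once the subgraph is chosen interactively. A single algorithm attains this ratio without knowing the topology and without solving the game. Because of its subpolynomial loss, it does not replace the specialized algorithms for topologies of constant ratio.

The guard algorithm is not local in the sense of [9], since its guards compare processors that the current task cannot use. Can a local algorithm have a similar guarantee?

For $T$ polynomial in $n$, with $T\ge n$, the price of not knowing the topology lies between $2^{\Omega((\log n)^{1/20})}$ and $2^{O(\sqrt{\log n\log\log n})}$. We do not know its exact order in this range.

Our lower bound applies only to blind algorithms. If $G$ is given, can a polynomial-time algorithm come within a polylogarithmic factor of $c(G)$, with no restriction on the span? We also leave open the complexity of approximating $\rho_m(G)$ and $c(G)$.
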